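# Unconstrained Robust Online Learning Needs One Bit of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an unconstrained online learner must remember the *order* of its gradients when $k$ of them may be corrupted. Order is unnecessary without corruption, and also on a bounded domain. We show that it is necessary when the two difficulties meet. Consider learners that ignore order and have regret at most $\epsilon$ at the origin. Over a broad range of parameters, their minimax regret against a comparator $u$ is
$$(1+o(1))\,\|u\|\sqrt{2(2k+1)\,T\ln(k\|u\|/\epsilon)}.$$
In particular, follow-the-regularized-leader cannot reach the optimal rate $\tilde O(\|u\|(\sqrt T+k))$ with any regularizers fixed in advance. One bit removes the obstruction: a closed-form learner that stores only the round number, the sum of its clipped gradients and one further bit attains this rate in every dimension.

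## 1 Introduction

In unconstrained online convex optimization, a learner plays points $w_t\in\mathbb R^d$ against convex losses with subgradients $g_t$ at $w_t$, where $\|g_t\|\le1$. It aims to control
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle$$
for all $u$ at once. Zhang and Cutkosky (2025) studied the version in which the learner sees only a corrupted $\tilde g_t$, with total corruption $k$. They obtained the rate $\tilde O(\epsilon+\|u\|(\sqrt T+k))$ and proved it optimal up to logarithms.

Their regularizer is built from the learner's past iterates, so their predictions depend on the order in which the feedback arrived. Many standard methods have no such dependence. Examples include the potential methods of Cover (1966), McMahan and Orabona (2014) and Z. Zhang et al. (2022a). The same holds for follow-the-regularized-leader (FTRL) on linearized losses whenever the regularizer depends only on symmetric statistics of the gradients. Replacing the gradient sum by a trimmed sum preserves this symmetry. We call such learners *order-oblivious*.

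Order-oblivious learners attain the optimal rate without corruption. They also attain it under corruption on a ball of radius $D$, where FTRL on clipped gradients has regret $O(D(\sqrt T+k))$. It is therefore natural to ask:

> Can an unconstrained learner be optimally robust without remembering the order of its feedback? If not, how much must it remember?

We are not aware of earlier work on this question. The closest lower bound is that of Jacobsen and Cutkosky (2022), who showed that FTRL-type learners satisfying sign, symmetry and monotonicity conditions have poor *dynamic* regret. Our comparator is fixed, and we impose no such conditions. Karimireddy et al. (2021) showed that history is needed in Byzantine optimization, where the relevant symmetry permutes workers within a round. Foster et al. (2018) developed a general theory of the statistics that suffice for online learning.

Our upper bounds use several existing ideas. A switching cost controls $\max_t\|w_t\|$, so in one dimension the order-oblivious rate $\tilde O(\|u\|\sqrt{kT})$ already follows from Z. Zhang et al. (2022b). Their continuous-time analysis also produces the coefficient $k+\frac12$ for switching cost $k$. Setting capital aside at new highs is familiar from drawdown control (Grossman and Zhou, 1993) and game-theoretic probability (Dawid et al., 2011). We obtain such a reserve without storing the capital or its running maximum.

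**Contributions and Organization.** Our main lower bound (Theorem 5.2) holds for every order-oblivious learner, including randomized ones. Theorem 5.1 matches it with the sharp constant: corruption multiplies the effective horizon by $2k+1$. Theorem 6.1 shows that one extra bit restores the additive dependence on $k$.

For example, when $k=\sqrt T$ and $\epsilon=\|u\|=1$, that bit lowers the regret from $(\sqrt2+o(1))\,T^{3/4}\sqrt{\ln T}$ to $O(\sqrt T\ln T)$. Sections 2–4 give the model, the intuition and a reduction shared by both algorithms. The theorems are proved in the appendices.

## 2 Notation and Problem Setup

**Notation.** Norms are Euclidean, and $\mathbf e$ is a fixed unit vector. We write $x_+=\max(x,0)$ and $\ln_+x=\ln\max(x,1)$. The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

**Problem Setup.** We use the known-Lipschitz model of Zhang and Cutkosky (2025), scaled so that $\|g_t\|\le1$. The learner knows $T$ and an integer $k\ge1$ such that
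$$\sum_{t=1}^T\min(\|g_t-\tilde g_t\|,1)\le k. \tag{1}$$
In particular, any $k$ gradients may be replaced arbitrarily. Our upper bounds hold on every sequence satisfying (1). Our main lower bound uses only linear losses with gradients $\pm\mathbf e$, chosen in advance, and at most $k$ sign flips.

**Definition 2.1.** A learner is *order-oblivious* if, for every $t$, the distribution of $w_{t+1}$ has a finite mean and is unchanged by permuting $\tilde g_1,\dots,\tilde g_t$.

Denote the negated clipped feedback and its sum by
$$y_t=-\frac{\tilde g_t}{\max(1,\|\tilde g_t\|)},\qquad S_t=\sum_{i\le t}y_i .$$

**Definition 2.2.** A *one-bit learner* is a deterministic learner whose entire state after round $t$ consists of $t$, $S_t$ and one bit.

Since $S_t$ is prescribed, the learner cannot hide information in its digits.

Call a learner *$\epsilon$-safe* if $\mathbb E R_T(0)\le\epsilon$ on all sequences satisfying (1). Let $\mathcal R^{\rm obl}$ be the infimum, over $\epsilon$-safe order-oblivious learners, of the worst-case expected regret against comparators of norm at most $D$. Define $\mathcal R^{\rm bit}$ in the same way for one-bit learners.

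## 3 Challenges for Order-Oblivious Learners

Consider gradient descent, $w_{t+1}=\eta S_t$, in one dimension. Show it a *tent*: $T/2$ rounds with $y_t=1$, followed by $T/2$ rounds with $y_t=-1$. Without corruption, $R_T(0)=\eta T/2$. If the last $k$ rounds of the ascent are lies, then
$$R_T(0)=(2k+1)\,\eta T/2-k(k+1)\eta .$$
The descent takes back what the ascent earned, and nothing remains to pay for the lies at the top.

Informally, any safe learner must finish a tent with an apparent profit of about $2k$ times its peak bet. A learner that remembers this profit needs to earn it only once, because the adversary can spend its budget only once. An order-oblivious learner cannot tell whether a tent has already occurred, so it must earn the profit on every tent. The resulting caution costs $\sqrt{kT}$.

The difficulty in proving this is that an arbitrary learner may profit on any particular tent. We will construct a weighted family of corrupted tents on which *every* order-oblivious learner has total gain exactly zero.

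## 4 Robustification through a Reserve

Both of our algorithms reduce to a scalar problem through the statistic used by Abernethy et al. (2008). Let
$$\rho_t=\sqrt{\|S_t\|^2+T-t},\qquad \sigma_t=\rho_t-\sqrt T,\qquad \omega_t=\frac{S_{t-1}}{\rho_{t-1}},\qquad \bar y_t=\langle y_t,\omega_t\rangle .$$
For $1\le t\le T$ we have $\rho_{t-1}\ge1$, $\|\omega_t\|\le1$ and $\rho_t^2\le\rho_{t-1}^2+2\rho_{t-1}\bar y_t\le(\rho_{t-1}+\bar y_t)^2$. Hence
$$\sigma_0=0,\qquad \sigma_t-\sigma_{t-1}\le\bar y_t,\qquad|\bar y_t|\le1. \tag{2}$$

We play $w_t=x_t\omega_t$ for scalar bets $x_t\ge0$. Define
$$W(x)=\sum_{t=1}^Tx_t\bar y_t-2k\max_{t\le T}x_t,$$
the apparent gain minus a reserve for corruption. Clipping is a projection onto a ball containing $g_t$, so $\|g_t+y_t\|\le\min(\|g_t-\tilde g_t\|,2)$. By (1), these errors sum to at most $2k$. Since $\|S_T\|=\sigma_T+\sqrt T$,
$$R_T(u)\le\|u\|\sigma_T-W(x)+\|u\|(\sqrt T+2k). \tag{3}$$

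For weights $c_j\ge0$ we also have
$$W\Big(\sum_jc_jx^j\Big)\ge\sum_jc_jW(x^j). \tag{4}$$
We can therefore tune parameters by adding bets, as in Cutkosky (2019).

## 5 Robust Learning without Memory of the Order

### 5.1 The Algorithm and Regret Guarantee

For $0<v\le1/5$, define $\eta$ by $1/\eta=(k+\frac12)/v+k+1$, and set
$$f_v(z)=\frac{\min(e^{vz},e^{\eta z})}{4k},\qquad x^v_{t+1}=f_v\Big(\sigma_t-vt-\frac1v\ln_+\frac1{kv}\Big).$$
Small bets grow at rate $v$. Bets large enough to need a reserve grow at the slower rate $\eta$.

The learner bets $x_t=\sum_j\frac{\epsilon}{2j^2}x_t^{v_j}$, where $v_j=j\sqrt{k/T}$ and the sum runs over $j\ge1$ with $v_j\le1/5$. Its prediction depends only on $t$ and $S_{t-1}$.

**Theorem 5.1.** *This order-oblivious learner guarantees, for every $u\in\mathbb R^d$,*
$$R_T(u)\le\epsilon+\|u\|\Big[\sqrt{2T\big((2k+1)L_u+\ln T\big)}+O\big(\sqrt{kT}+kL_u\big)\Big],$$
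*where $L_u=\ln(e+k\|u\|/\epsilon)$.*

The proof is in Appendix A.

### 5.2 Lower Bounds

**Theorem 5.2.** *Suppose a learner is order-oblivious on feedback in $\{\pm\mathbf e\}$. Suppose also that $\mathbb ER_T(0)\le\epsilon$ whenever $g_t,\tilde g_t\in\{\pm\mathbf e\}$ differ in at most $k$ rounds. Let $D\ge\epsilon/k$, $L=\ln(kD/\epsilon)$ and $0<\delta\le1/4$. Then some uncorrupted sequence in $\{\pm\mathbf e\}^T$ gives*
$$\mathbb ER_T(D\mathbf e)\ge D\Big[\min\Big\{\delta T,\ (1-2\delta)\sqrt{2(2k+1)TL}\Big\}-\frac{75\sqrt{kT}}{\delta}\Big].$$

The proof is in Appendix B. The hard sequence contains no corruption: the learner pays merely for being prepared. Symmetry is required only on $\{\pm\mathbf e\}$, so the theorem also covers bettors such as KT (Orabona and Pál, 2016), whose wealth on these sequences depends only on the two counts.

**Corollary 5.3.** *Let $L=\ln(kD/\epsilon)$. If $L\to\infty$, $kL/\ln T\to\infty$ and $kL/T\to0$, then in every dimension*
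$$\mathcal R^{\rm obl}=(1+o(1))\,D\sqrt{2(2k+1)TL}.$$

*Proof.* Apply Theorem 5.2 with $\delta\to0$ sufficiently slowly. For the upper bound, apply Theorem 5.1 and note that $\epsilon\le kD$. ∎

Two common ways of using order do not remove the obstruction.

**Corollary 5.4.** *For an $\epsilon$-safe learner, the bound of Theorem 5.2 holds on some uncorrupted sequence, with $n$ replacing $T$ on its right side, in each of these cases.*

1. *The prediction depends only on the multiset of past feedback and the last $h$ observations in order, and $n=\lfloor T/(h+1)\rfloor$.*
2. *There is a fixed interval of $n$ rounds during which, for every earlier history, the learner is oblivious to the order of the feedback received in that interval.*

*Proof.* For (1), precede each of $n$ rounds by $h$ zero gradients, and pad the end with zeros. For (2), use independent uncorrupted fair signs outside the interval; these contribute zero expected regret against every comparator. Each construction gives an $\epsilon$-safe order-oblivious learner for $n$ rounds. ∎

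Case (1) covers optimistic FTRL with the previous gradient as its hint. Case (2) covers the usual doubling trick, for which $n\ge T/3$.

## 6 Robust Learning with One Bit of Memory

Fix $\zeta\in(0,1]$ and place a grid of spacing $P=16k/\zeta^2$ on the $\sigma$-axis. We maintain an *anchor* $\alpha_t$, the last grid point that $\sigma$ has reached or passed. It is one of the grid points adjacent to $\sigma_t$, so it is determined by $\sigma_t$ and the parity of $\alpha_t/P$. This parity is the extra bit.

The learner imitates two bettors with rates $(1\pm\zeta)\eta$, whose capitals are equalized whenever the anchor moves. Each equalization releases a surplus. To reach any height, the anchor must have passed all lower positive grid points. Its current position therefore certifies a sufficient reserve.

Let $\eta_j=(1+\zeta)^{-j}/(4P)$ for $j=0,\dots,N$, where $N$ is the first index with $\eta_N\le1/\sqrt T$. Put $\gamma_j=(1+\zeta)^3\eta_j^2/2$ and $M=\sum_j1/\eta_j$.

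**Algorithm 1: Anchored Betting.** Start with $S_0=0$ and $\alpha_0=0$. For $t=0,\dots,T-1$:

1. Recover $\sigma_t$ and $\alpha_t$ from $t$, $S_t$ and the stored bit. Set $o_t=\sigma_t-\alpha_t$.
2. Play $w_{t+1}=x_{t+1}\omega_{t+1}$, where
$$x_{t+1}=\frac{\epsilon}{2M}\sum_{j=0}^Ne^{\eta_j\sigma_t-\gamma_jt}\big[\cosh(\zeta\eta_jo_t)+\zeta\sinh(\zeta\eta_jo_t)\big].$$
3. Observe $\tilde g_{t+1}$ and compute $S_{t+1}$.
4. Let $\alpha_{t+1}$ be whichever of $P\lfloor\sigma_{t+1}/P\rfloor$ and $P\lceil\sigma_{t+1}/P\rceil$ is closer to $\alpha_t$. Store the parity of $\alpha_{t+1}/P$.

Each round takes $O(d+\zeta^{-1}\ln T)$ operations.

**Theorem 6.1.** *Algorithm 1 is a one-bit learner. It guarantees, for every $u\in\mathbb R^d$,*
$$R_T(u)\le\epsilon+\|u\|\Big[(1+\zeta)^3\sqrt{2T\Lambda_u}+\frac{64k\Lambda_u}{\zeta^2}+\sqrt T+2k\Big],$$
*where $\Lambda_u=\ln\big(e+256(\sqrt T+k)\|u\|/(\zeta^3\epsilon)\big)$.*

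The proof is in Appendix C. Taking $\zeta=1$ gives $\epsilon+O(\|u\|(\sqrt{T\Lambda_u}+k\Lambda_u))$, which is optimal up to logarithms even among learners with unlimited memory.

The bit matters for small $k$ too. Letting $\zeta\to0$ slowly and using Corollary 5.3 gives the following.

**Corollary 6.2.** *If $L=\ln(kD/\epsilon)$ satisfies $L/\ln T\to\infty$ and $k^2L/T\to0$, then*
$$\mathcal R^{\rm bit}\le(1+o(1))D\sqrt{2TL},\qquad \mathcal R^{\rm obl}=(1+o(1))\sqrt{2k+1}\;D\sqrt{2TL}.$$

In this regime, the possibility of a single flipped gradient makes every order-oblivious learner worse by a factor of at least $\sqrt3-o(1)$.

## 7 Conclusion

On an unbounded domain, $k$ corruptions cost an order-oblivious learner as much as multiplying the horizon by $2k+1$. One bit of information about the order makes the cost additive again. Our algorithms assume that $T$, $k$ and the Lipschitz constant are known. Our lower bound does not cover every form of mirror descent, since varying step sizes and composite penalties can depend on order. Whether such methods can be optimally robust with regularizers fixed in advance remains open.

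## References

- Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- Cover, T. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.
- Cutkosky, A. Combining online learning guarantees. *COLT*, 2019.
- Dawid, A. P., de Rooij, S., Shafer, G., Shen, A., Vereshchagin, N., and Vovk, V. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
- Foster, D., Rakhlin, A., and Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.
- Grossman, S. and Zhou, Z. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 1993.
- Jacobsen, A. and Cutkosky, A. Parameter-free mirror descent. *COLT*, 2022.
- Kac, M. A stochastic model related to the telegrapher's equation. *Rocky Mountain Journal of Mathematics*, 1974.
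- Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- McMahan, H. B. and Orabona, F. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
- Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- Streeter, M. and McMahan, H. B. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- Zhang, J. and Cutkosky, A. Unconstrained robust online convex optimization. *ICML*, 2025. arXiv:2506.12781.
- Zhang, Z., Cutkosky, A., and Paschalidis, I. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022a.
- Zhang, Z., Cutkosky, A., and Paschalidis, I. Optimal comparator adaptive online learning with switching cost. *NeurIPS*, 2022b.

## A Proof of Theorem 5.1

**Lemma A.1.** *For $0<v\le1/5$ and every $U\ge0$,*
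$$U\sigma_T-W(x^v)\le1+U\Big[vT+\frac1v\ln_+\frac1{kv}+\Big(\frac{k+1/2}{v}+k+1\Big)\ln_+(8kU)\Big].$$

*Proof.* Write $f=f_v$, $\psi(z)=\int_{-\infty}^zf$ and $\chi=\max(f,f(3))$. The definition of $\eta$ gives
$$\eta\le\frac{2v}3,\qquad k\eta\le\frac15,\qquad v=\frac{(k+1/2)\eta}{1-(k+1)\eta}.$$
We first show that, whenever $|\bar y|\le1$ and $z'\le z+\bar y-v$,
$$\psi(z')-\psi(z)+k|\chi(z')-\chi(z)|\le\bar yf(z). \tag{5}$$
Since $0\le k\chi'\le f/5$ almost everywhere, the left side increases with $z'$. We may thus assume $z'=z+\bar y-v$, so that $|z'-z|\le1.2$.

Suppose $z<3/2$. Then the $\chi$ term vanishes. As $\ln f$ is $v$-Lipschitz,
$$\psi(z')-\psi(z)\le(\bar y-v)f(z)+0.72\,e^{0.24}\,vf(z)\le\bar yf(z).$$

Suppose $z\ge3/2$. Then $z,z'>0$, and the left side of (5) is at most $f(z)(E+k\eta|E|)/\eta$, where $E=e^{\eta(\bar y-v)}-1$. This bound is convex in $\bar y$, so it suffices to check $\bar y=\pm1$. The two resulting inequalities rearrange to
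$$v\ge\int_k^{k+1}\frac{s\eta}{1\pm s\eta}\,ds,$$
and both follow from the formula for $v$. This proves (5).

Now put $z_t=\sigma_t-vt-\frac1v\ln_+\frac1{kv}$. By (2), we may sum (5) along this sequence. We have $x^v_{t+1}\le\chi(z_t)$ and $\chi(z_0)=f(3)$, so
$$\sum_t|\chi(z_t)-\chi(z_{t-1})|\ge2\max_tx^v_t-f(3)-\chi(z_T).$$
Let $Q=\psi-k(\chi-f(3))$. Since $\psi(z_0)\le1/4$ and $2kf(3)\le e^{0.4}/2\le3/4$,
$$W(x^v)\ge Q(z_T)-\psi(z_0)-2kf(3)\ge Q(z_T)-1 .$$
Finally, $Q(-\infty)=0$ and $Q'\ge f/2$. Thus $Q\ge0$ everywhere, and $Q'\ge U$ beyond $z^*=\ln_+(8kU)/\eta$. Hence $Q(z_T)\ge U(z_T-z^*)$, which gives the claim. ∎

*Proof of Theorem 5.1.* The weights $\epsilon/(2j^2)$ sum to at most $\epsilon$. Lemma A.1 with $U=0$, together with (3) and (4), gives $R_T(0)\le\epsilon$.

Let $A=(k+\frac12)L_u+\frac12\ln T$ and $j=\lceil\sqrt{A/k}\,\rceil$. If $v_j>1/5$, then $T=O(kL_u+\ln T)$ and hence $T=O(kL_u)$. The bound $R_T(u)\le\epsilon+T\|u\|$ then suffices.

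Otherwise, apply Lemma A.1 with $U=2j^2\|u\|/\epsilon$ to component $j$, and with $U=0$ to the others. We have $kv_j\ge1/\sqrt T$ and $\ln_+(8kU)\le L_u+\ln(16j^2)$. Therefore
$$R_T(u)\le\epsilon+\|u\|\Big[v_jT+\frac A{v_j}+O\Big(\frac{k\ln(16j^2)}{v_j}+kL_u+\sqrt T\Big)\Big].$$
Here $v_jT+A/v_j\le2\sqrt{AT}+\sqrt{kT}$, and $k\ln(16j^2)/v_j=O(\sqrt{kT})$. ∎

## B Proof of Theorem 5.2

Throughout this appendix, let
$$m=2k+1,\qquad\mu=(1-\delta)m,\qquad H=\lceil8\sqrt{mT}/\delta\rceil .$$

We encode feedback by lattice paths. A *site* $(a,b)$ has time $a+b$ and height $a-b$. Its *up edge* leads to $(a+1,b)$ and represents $\tilde g=-\mathbf e$. Its *down edge* leads to $(a,b+1)$ and represents $\tilde g=\mathbf e$.

A *piece* is a path, starting at any site, on which at most $k$ up edges are marked as lies. The *true sign* of an edge is $+1$ if it is an unmarked up edge, and $-1$ otherwise.

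### B.1 A Balanced Family of Tents

We build one ascending and one descending flow, in the spirit of the telegraph process (Kac, 1974). For $0\le b<T$ and $a\ge b$, define
$$p(a,b)=\exp\Big(-\frac{(a-b+H)^2}{4\mu(b+1)}\Big),\qquad q(a,b)=\big(2p(a+k,b)-p(a,b)\big)_+,$$
and put $q(a,-1)=0$. For $a>b$, these will be the masses on the up and down edges leaving $(a,b)$. The next lemma says that no such site emits more than it receives.

**Lemma B.1.** *For $a>b$ and $0\le b<T$,*
$$p(a,b)+q(a,b)\le p(a-1,b)+q(a,b-1).$$

*Proof.* If $q(a,b)=0$, this holds because $p$ decreases in $a$. Assume therefore that $p(a+k,b)>p(a,b)/2$. Put
$$r=a-b+H,\qquad\tau=b+1,\qquad\eta=\frac r{2\mu\tau},\qquad\xi=\eta-\frac2r .$$
Since $p(a+k,b)\le e^{-k\eta}p(a,b)$, we have $k\eta<\ln2$. With $\mu\le3k$, this gives $\tau>r/5$. In particular $b\ge1$. By the definition of $q$, it suffices to prove
$$2\big[p(a+k,b)-p(a+k,b-1)\big]\le p(a-1,b)-p(a,b-1). \tag{6}$$

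Direct calculation gives $p(a-1,b)=e^{\lambda}p(a,b)$ and $p(a,b-1)=e^{-\Delta(r)}p(a,b)$, where
$$\lambda=\frac{2r-1}{4\mu\tau},\qquad\Delta(r)=\frac{r^2+2r\tau+\tau}{4\mu\tau(\tau-1)} .$$
Write $\Delta=\Delta(r)$. We use the concavity inequality
$$1-e^{-cx}\le c(1-e^{-x})\qquad(c\ge1,\ x\ge0). \tag{7}$$

Divide (6) by $p(a,b)$. Since $\Delta(r+k)\le e^{2k/r}\Delta$, inequality (7) bounds the left side by $2e^{-k\xi}(1-e^{-\Delta})$. The right side equals $(e^\lambda-1)+(1-e^{-\Delta})$. As $2e^{-k\xi}-1\le e^{-2k\xi}$, it is enough to show
$$1-e^{-\Delta}\le e^{\lambda+2k\xi}(1-e^{-\lambda}).$$
We have $\Delta\ge\lambda$, and $\lambda\ge\xi$ because $r<5\tau\le8\mu\tau$. By (7) and $e^{m\xi}\ge1+m\xi$, it therefore suffices that $\Delta/\lambda\le1+m\xi$. Now
$$\frac\Delta\lambda-1=\frac{r^2+2r+2\tau-1}{(\tau-1)(2r-1)}\le\frac r{2\tau}\cdot\frac{1+2/r+2\tau/r^2}{(1-5/r)(1-1/(2r))},$$
whereas
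$$m\xi=\frac r{2\tau}\cdot\frac{1-4\mu\tau/r^2}{1-\delta}.$$
The required inequality thus holds if
$$\frac{7.5}{r}+\frac{(4\mu+2)\tau}{r^2}\le\delta .$$
Since $r\ge8\sqrt{mT}/\delta$, $\tau\le T$ and $m\ge3$, the left side is at most $0.55\,\delta+0.08\,\delta^2$. ∎

**Lemma B.2.** *For $1\le n\le T$ there is a measure $\nu$ on pieces contained in $\{a+b\le n\}$ with the following properties.*

1. *Every piece starts at a diagonal site $(b,b)$, and the total mass is at most $2T$.*
2. *At each site, the true signs of the outgoing edges have $\nu$-weighted sum zero.*
3. *If $a>b\ge0$ and $a+b=n$, the unmarked straight ascent from $(b,b)$ to $(a,b)$ has mass at least $p(a+k,b)$.*

*Proof.* We construct the pieces in four steps.

*Ascents.* For each $0\le b<n/2$, release mass $p(b,b)$ from $(b,b)$ along up edges. For each $a>b$, let mass $p(a-1,b)-p(a,b)$ finish its ascent at $(a,b)$. The up edge at $(a,b)$ then carries mass $p(a,b)$. Also release mass $p(b,b)$ from $(b,b)$ on a piece consisting of one down edge. This balances the diagonal sites and gives property 1.

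*Descents.* For each $a$, process the sites with $b<\min(a,n/2)$ in increasing order of $b$. At $(a,b)$, collect the mass that finishes its ascent there and the mass $q(a,b-1)$ arriving by descent. By Lemma B.1, the total is at least $q(a,b)$. Send exactly $q(a,b)$ along the down edge and stop the rest. Stop any descending mass that leaves the processed region.

*Lies.* Fix a processed site $(a,b)$. Of the mass on its up edge, an amount $p(a,b)-p(a+k,b)$ finishes its ascent at one of $(a+1,b),\dots,(a+k,b)$. By the definition of $q$,
$$0\le\tfrac12\big(p(a,b)-q(a,b)\big)\le p(a,b)-p(a+k,b).$$
We can therefore mark this edge on a portion of that mass of size $\frac12(p(a,b)-q(a,b))$. The signed mass leaving the site becomes $p-(p-q)-q=0$. Only the last $k$ edges of an ascent are ever marked.

*Truncation.* Cut all paths at time $n$. Property 2 is preserved. The mass $p(a+k,b)$ that would have ascended beyond $(a+k,b)$ carries no mark before $(a,b)$, which gives property 3. ∎

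### B.2 From the Family to the Regret

This step extends the fair-coin argument of Streeter and McMahan (2012). Order-obliviousness allows us to attach a separate history to each tent, so that each tent has its own budget of $k$ lies.

*Proof of Theorem 5.2.* Let $x(a,b)$ be the expectation of $\langle\mathbf e,w_{a+b+1}\rangle$ after any feedback path from the origin to $(a,b)$. This is well defined by order-obliviousness. For a piece $\pi$, let its gain $\Gamma(\pi)$ be the sum, over its edges, of the true sign times the value of $x$ at the edge's initial site.

Let $D\beta$ be the largest expected regret against $D\mathbf e$ over uncorrupted sequences in $\{\pm\mathbf e\}^T$. Averaging over fair signs shows that $\beta\ge0$. Note that $5H\le75\sqrt{kT}/\delta$. The theorem is thus immediate unless
$$\beta+3H\le\delta T, \tag{8}$$
which we now assume. Then $H\le T$, and consequently $k\le H$.

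*Step 1: attaching histories.* Every piece from the origin of length at most $T$ has gain at least $-\epsilon$. To see this, extend it to length $T$ by independent unmarked fair edges, which have mean gain zero, and use the guarantee at the origin. Also, an unmarked piece from the origin with length $T$ and final height $s$ has gain at least $D(s-\beta)$.

For a site $z$, define
$$\Phi(z)=\epsilon+\min\{\Gamma(\pi):\pi\text{ is an unmarked path from the origin to }z\}\ge0 .$$
Let $\pi$ be any piece that starts at $z$ and ends by time $T$. Prepending a minimizing path gives
$$\Gamma(\pi)+\Phi(z)\ge0. \tag{9}$$
If $\pi$ is unmarked and ends at time $T$ at height $s$, we obtain the stronger bound
$$\Gamma(\pi)+\Phi(z)\ge D(s-\beta)_+. \tag{10}$$

*Step 2: the average cost of a history.* Let $Z_t$ be the site reached by $t$ fair edges. Their mean gain is zero, so $\mathbb E\Phi(Z_t)\le\epsilon$. For $a+b=t$,
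$$\frac{\Pr[Z_{t+2}=(a+1,b+1)]}{\Pr[Z_t=(a,b)]}=\frac{(t+1)(t+2)}{4(a+1)(b+1)}\ge\frac{t+1}{t+2}\ge\sqrt{\frac t{t+2}} .$$
Set $n_0=\lceil\delta T\rceil$, $n=T-n_0$ and $Z=Z_{n_0}$. Multiplying these ratios and using $\Phi\ge0$ gives, whenever $0\le2b\le n$,
$$\mathbb E\,\Phi\big(Z+(b,b)\big)\le\sqrt{\frac{n_0+2b}{n_0}}\;\mathbb E\,\Phi(Z_{n_0+2b})\le\frac\epsilon{\sqrt\delta}. \tag{11}$$

*Step 3: averaging over tents.* Translate the measure of Lemma B.2 by $Z$. By property 2, its total gain is zero for every value of $Z$. Integrate (9) against it, using (10) for the ascents in property 3, and take expectations. The height of $Z$ is nonnegative with probability at least $1/2$. Property 1 and (11) therefore give
$$\frac D2\sum_{\substack{a+b=n\\a>b\ge0}}p(a+k,b)\,(a-b-\beta)_+\le\frac{2T\epsilon}{\sqrt\delta}. \tag{12}$$

At least $H$ integers $s\in[\beta+H,\beta+3H]$ have the parity of $n$. By (8), each is the height of a site in this sum, and that site satisfies $2(b+1)=n-s+2\ge(1-2\delta)T$. Since $s+k+H\le\beta+5H$ and $\mu\ge(1-2\delta)m$, each such site contributes at least $He^{-Y}$, where
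$$Y=\frac{(\beta+5H)^2}{2(1-2\delta)^2mT}.$$
Substituting into (12) and using $H^2\ge64mT/\delta^2$ yields
$$e^Y\ge\frac{DH^2\sqrt\delta}{4T\epsilon}\ge\frac{kD}\epsilon=e^L .$$
Hence $\beta\ge(1-2\delta)\sqrt{2mTL}-5H$. ∎

## C Proof of Theorem 6.1

The anchor has three properties.

- It satisfies $|\sigma_t-\alpha_t|<P$.
- The new anchor $\alpha_t$ lies between $\alpha_{t-1}$ and $\sigma_t$.
- Every upward move has size exactly $P$, because (2) gives $\sigma_t<\alpha_{t-1}+P+1\le\alpha_{t-1}+2P$.

**Lemma C.1.** *Let $0<\eta\le1/(4P)$, $\theta=\zeta\eta$ and $\gamma=(1+\zeta)^3\eta^2/2$. The bets*
$$x^\eta_{t+1}=e^{\eta\sigma_t-\gamma t}\big[\eta\cosh(\theta o_t)+\theta\sinh(\theta o_t)\big]$$
*are nonnegative and satisfy $W(x^\eta)\ge e^{\eta\sigma_T-\gamma T}-2$.*

*Proof.* Define
$$\Psi_t(\alpha)=e^{\eta\sigma_t-\gamma t}\cosh\big(\theta(\sigma_t-\alpha)\big)=\frac12\sum_\pm e^{\mp\theta\alpha}\,e^{(\eta\pm\theta)\sigma_t-\gamma t}.$$
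The bet $x^\eta_{t+1}$ is obtained by multiplying the two summands of $\Psi_t(\alpha_t)$ by their rates $\kappa=\eta\pm\theta\in[0,2\eta]$. In particular, it is nonnegative.

We have $\ln(1+z)\ge z-z^2/(2(1-|z|))$ for $|z|<1$, and $(1-2\eta)^{-1}\le1+\zeta$. With (2), these give
$$e^{\kappa(\sigma_t-\sigma_{t-1})-\gamma}\le e^{\kappa\bar y_t-\gamma}\le1+\kappa\bar y_t$$
for both rates. Hence $\Psi_t(\alpha_{t-1})\le\Psi_{t-1}(\alpha_{t-1})+x^\eta_t\bar y_t$. Summing over $t$ gives
$$\sum_{t=1}^Tx^\eta_t\bar y_t\ge\Psi_T(\alpha_T)+B_T-1,\qquad B_t:=\sum_{i=1}^t\big[\Psi_i(\alpha_{i-1})-\Psi_i(\alpha_i)\big]. \tag{13}$$
Each term of $B_t$ is nonnegative, because the anchor moves toward $\sigma_i$.

Suppose the anchor moves up to $jP$ at a time $i\le t$. Then $o_i\ge0$, and the corresponding term of $B_t$ is
$$e^{\eta\sigma_i-\gamma i}\big[\cosh(\theta(o_i+P))-\cosh(\theta o_i)\big]\ge\frac{\theta^2P^2}2\,e^{\eta jP-\gamma t}.$$
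If $\alpha_t>0$, such a move has occurred for every $j=1,\dots,\alpha_t/P$. Comparing the sum over $j$ with an integral gives
$$B_t\ge\frac{\theta^2P}{2\eta}\,e^{-\gamma t}(e^{\eta\alpha_t}-1)=8k\eta\,e^{-\gamma t}(e^{\eta\alpha_t}-1).$$
This also holds when $\alpha_t\le0$, since $B_t\ge0$.

On the other hand, $|o_t|<P$ and $2\eta P\le1/2$ imply
$$x^\eta_{t+1}\le2\eta\,e^{2\eta P}e^{\eta\alpha_t-\gamma t}\le4\eta\,e^{\eta\alpha_t-\gamma t}.$$
Thus $2kx^\eta_{t+1}\le B_t+8k\eta\le B_T+1$ for every $t<T$. Subtracting this from (13) and using $\cosh\ge1$ proves the lemma. ∎

*Proof of Theorem 6.1.* The stored state is $t$, $S_t$ and one parity bit, so the algorithm is a one-bit learner. It bets $\sum_jc_jx^{\eta_j}$, where $c_j=\epsilon/(2M\eta_j)$ and $\sum_jc_j=\epsilon/2$. By (4) and Lemma C.1, for every $j$,
$$W(x)\ge c_je^{\eta_j\sigma_T-\gamma_jT}-\epsilon .$$
Summing the geometric series gives $M\le\frac2\zeta\max(4P,2\sqrt T)$. Hence
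$$\ln_+\frac{\|u\|}{c_j\eta_j}=\ln_+\frac{2M\|u\|}{\epsilon}\le\Lambda_u .$$
Substituting the bound on $W(x)$ into (3) and maximizing over $\sigma_T$, we obtain
$$R_T(u)\le\epsilon+\|u\|\Big[\frac{(1+\zeta)^3\eta_jT}2+\frac{\Lambda_u}{\eta_j}+\sqrt T+2k\Big].$$

Let $\eta^*=\sqrt{2\Lambda_u/T}$, which is at least $\eta_N$, and choose the largest $\eta_j\le\eta^*$. Either $j=0$ or $\eta_j\ge\eta^*/(1+\zeta)$, so $1/\eta_j\le4P+(1+\zeta)/\eta^*$. The first two terms in the bracket therefore sum to at most $(1+\zeta)^3\sqrt{2T\Lambda_u}+4P\Lambda_u$. Since $4P=64k/\zeta^2$, the theorem follows. ∎
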